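# Intermittent Private Information Retrieval Beyond the PIR Capacity for Lazy Markov Requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study intermittent private information retrieval (PIR) from $N$ non-colluding servers in the model of Ye and El Rouayheb, where a query must add nothing to what its server already knows about the private requests. Their scheme pays the full PIR cost at every private time. We show that this can be avoided when earlier non-private queries leave the servers with different histories. For a stationary lazy Markov chain that moves with probability $\delta$, we determine the optimal cost of the first private request after a non-private period, in the limit where each move is spread over many states. It is below $N/(N-1)$ exactly when $\delta<1/N$. For uniform moves, many messages and small $\delta$, we also find the total overhead caused by a single private request. It is $(N-1)/(N-2)$ messages for $N\ge3$. For $N=2$, with the private time known in advance, it is $(1+o(1))\sqrt{2/\delta}$. Concatenating obfuscation with PIR needs at least $1/((N-1)\delta)$. The lower bounds hold for all schemes, linear or not.

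## I. Introduction

A user of a location-based service may want to hide only a few of the places she visits. Ye and El Rouayheb [1] modeled this as intermittent PIR. The user makes a Markov sequence of requests among $K$ messages replicated on $N$ servers, and only some of the requests are private. Their scheme hides each request in a random set and runs a PIR scheme [2], [3] on that set. At a private time the set contains all messages, so the download cost is the inverse PIR capacity [3],
$$C(N,K)=1+N^{-1}+\dots+N^{-K+1}.$$
All the savings in [1] are made at non-private times, and no lower bound is given there.

In this paper we show that the private time itself can be cheaper, and that the saving carries over to the times after it. The privacy requirement of [1] is conditional on each server's own history. In the scheme of [1] all servers see the same sets, so their histories are equivalent. We make them different. One server follows the user and keeps serving her old request. The others act only when that request has gone stale, and they cannot interpret this event because they do not know the old request.

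We consider lazy chains, which move with probability $\delta$ at each step. When moves are spread over many states, Theorem 1 gives the limiting optimal cost of the first private request after a non-private period, for all $N\ge2$ and $0<\delta<1$. When moves are uniform, we also treat the later times. For one private request, $K\to\infty$ and small $\delta$, the total number of extra messages downloaded is as follows.

| Scheme | Total overhead |
|---|---|
| Any concatenation of obfuscation and PIR | at least $1/((N-1)\delta)$ |
| Optimal, $N=2$, private time known in advance | $\sqrt{2/\delta}+O(\delta^{-1/4})$ |
| Optimal, $N\ge3$ | $(N-1)/(N-2)$ |

The mixing time of this chain has order $1/\delta$, so a third server removes the dependence on the mixing time.

The closest earlier work has one observer. ON-OFF privacy [4] is the case $N=1$, where a private request forces a full download if all transition probabilities are positive. Latent-variable PIR [5] hides an attribute correlated with the request, and [6] hides the initial state of a chain by waiting for a strong stationary time. With several servers, the cost $C(N,K)$ has been beaten by allowing leakage [7], [8] or by holding messages as side information [9]. Server-dependent privacy requirements are studied in [10]. Here the requirement of [1] is unchanged, and stored messages are useless because messages are renewed at each time. We know of no earlier result that exploits unequal histories. We borrow direct download from a single server from weakly private retrieval [8], and dummy requests from [11].

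*Organization:* Section II states the model. Section III treats a non-private request followed by a private one, and Section IV treats a whole sequence of requests. Section V discusses location privacy, and Section VI concludes. The main lower bounds are proved in the appendices.

*Notation:* We write $M=N-1$, $x^+=\max\{x,0\}$, and $\mathbb E[Y;T]=\mathbb E[Y\mathbf 1_T]$ for an event $T$.

## II. Problem Formulation

Each of $N\ge2$ servers stores independent uniform $L$-bit messages $W_1,\dots,W_K$, which are redrawn at every time. A scheme may choose $L$. At time $t$ the user wants $W_{X^{(t)}}$. She sends server $i$ a query $Q_i^{(t)}$, computed from $X^{(0)},\dots,X^{(t)}$ and private randomness. The requests, the randomness and the messages are mutually independent.

An answer is a function of the query and the current messages, and its length is determined by the query. The user must decode with zero error. The *cost* $\alpha^{(t)}$ is the expected total answer length divided by $L$, and $\alpha^{(t)}-1\ge0$ is the *overhead*.

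The *schedule* $\mathcal P$ is a fixed public set of private times, and $\mathcal P_t=\mathcal P\cap[0,t]$. The privacy requirement of [1] is
$$I\big(X^{(\mathcal P_t)};Q_i^{(t)}\,\big|\,Q_i^{(0)},\dots,Q_i^{(t-1)}\big)=0\qquad\text{for all } i,t. \tag{1}$$

The requests form a *lazy chain* with transition matrix
$$P=(1-\delta)\,\mathrm{Id}+\delta R,\qquad 0<\delta<1.$$
Here $R$ is a stochastic matrix with a positive stationary distribution $\pi$, and $X^{(0)}\sim\pi$. Put $r=\max_{y,x}R(y,x)$. The case $R(y,x)=1/K$ is the *refresh chain*.

Let $Z^{(t)}=1$ if step $t$ uses $R$, and $Z^{(t)}=0$ otherwise. A step that uses $R$ is a *move*. The user can sample $Z^{(t)}$ from its conditional law given $X^{(t-1)}$ and $X^{(t)}$, so our schemes treat it as observed.

To *run PIR* on $n$ servers means to use the scheme of [3] with fresh randomness. Its cost is $C(n,K)<n/(n-1)$, and the law of each single query does not depend on the request.

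**Remark 1.** In [1], time $0$ is private by convention. Our lower bounds allow this. Our schemes can be adapted to it when $P$ is irreducible. Choose $\epsilon_m\to0$ with $P^m(y,x)\ge(1-\epsilon_m)\pi(x)$ for all $y,x$. Run PIR before time $m$, and then announce a coin with success probability $(1-\epsilon_m)\pi(X^{(m)})/P^m(X^{(0)},X^{(m)})$. The coin is independent of $X^{(0)}$. On success, $X^{(m)}\sim\pi$ is independent of $X^{(0)}$, and we start our scheme at time $m$. On failure, which has probability $\epsilon_m$, we keep running PIR. This is the strong stationary time idea used in [6].

## III. Canonical Case: A Non-Private Request, Then a Private One

We first minimize the cost at one private time $\tau\ge1$, without regard to the cost at other times. Define
$$G_A=1-\frac{\delta M^2}{M-1},\qquad G_B(\eta)=\frac{N(1-\delta)(\eta-\delta)(1-N\eta)}{(1-\eta)(N\eta-M\delta)},$$
$$G^\star=\max\Big\{0,\ G_A,\ \max_{\delta\le\eta\le1/N}G_B(\eta)\Big\},\qquad D(N,\delta)=\frac{N-G^\star}{N-1}.$$
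The term $G_A$ is omitted if $N=2$, and the term $G_B$ is omitted if $\delta>1/N$.

**Theorem 1.** *Let the requests form a lazy chain, and let $\tau\ge1$.*

*(a) If $\tau$ is the first private time, some scheme has $\alpha^{(\tau)}\le D(N,\delta)$.*

*(b) For every schedule containing $\tau$, every scheme has*
$$\alpha^{(\tau)}\ge D(N,\delta)-O\big(1/\log(1/r)\big),$$
*where the implied constant depends only on $N$ and $\delta$.*

Thus $D(N,\delta)$ is the optimal cost of the first private request as $r\to0$. It is below the limiting PIR cost $N/(N-1)$ exactly when $\delta<1/N$. For $N=2$ we have
$$\frac{2}{G_B(\eta)}=\frac1{1-\delta}+\frac1{(1-2\eta)(1-\delta/\eta)}.$$
For $\delta<1/2$ the best choice is $\eta=\sqrt{\delta/2}$, which gives
$$D(2,\delta)=2-\frac{2}{(1-\delta)^{-1}+(1-\sqrt{2\delta})^{-2}}=1+\sqrt{2\delta}+O(\delta).$$

*Example.* Let $N=K=2$ and $\tau=1$. Let $X^{(0)}$ be uniform, and let the request flip with probability $\epsilon<1/2$. At both times the user asks server 1 for $W_{X^{(0)}}$. At time 1 she also asks server 2 for $W_1\oplus W_2$, but only if the request has flipped. Server 1 sees a repeated query. Server 2 sees whether a flip occurred, which is independent of $X^{(1)}$. So (1) holds, and the cost is $1+\epsilon<C(2,2)=3/2$.

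The next two schemes, together with plain PIR, prove part (a). Both run PIR after time $\tau$. Part (b) is proved in Appendix A. Write $Z=Z^{(\tau)}$.

### A. Tracker scheme

Let $N\ge3$. Before time $\tau$, download every request directly from server 1. At time $\tau$, repeat the last query to server 1. If $Z=1$, also run PIR on servers $2,\dots,N$.

Server 1 learns nothing new. Any other server learns only $Z$, which is independent of $X^{(\tau)}$ because $\pi R=\pi$. The cost is $1+\delta\,C(M,K)\le(N-G_A)/M$.

### B. Decoy scheme

With two servers, the server that knows the old request must take part in PIR after a move, and this would reveal the move to it. We therefore give it a hint that is sometimes false.

Fix $\eta\in(\delta,1/N]$, and put $\gamma=\delta/(\eta-\delta)$ and $\lambda=(\eta-\delta)/(1-\delta)$. A *hint of depth $k$* is the endpoint of $k$ steps from $X^{(\tau-1)}$ under the reversed kernel $\bar R(y,z)=\pi(z)R(z,y)/\pi(y)$. A server is never told the depth of its hint.

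Run PIR before time $\tau$. At time $\tau-1$, attach hints to the queries according to one of two plans.

1. With probability $\gamma/(N+\gamma)$, every server gets a hint of depth $0$.
2. With probability $N/(N+\gamma)$, one uniformly chosen server gets a hint of depth $0$. In addition, with probability $(1+\gamma)\lambda^k$ for each $k\ge1$, one other uniformly chosen server gets a hint of depth $k$. These probabilities sum to $\eta/(1-\eta)\le1$.

At time $\tau$, if plan 2 was used and $Z=0$, ask each hinted server for the message named by its hint. This is the *direct mode*. Otherwise run PIR on all servers. In both modes the user decodes.

To check privacy, fix a server and let $T$ be the depth of its hint. The table lists $N+\gamma$ times the probability that the server is hinted, that $T+Z=k$, and that the given mode is used.

| | Direct mode | PIR mode |
|---|---|---|
| $k=0$ | $1-\delta$ | $(1-\delta)\gamma$ |
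| $k\ge1$ | $(1-\delta)(1+\gamma)\lambda^k$ | $\delta(1+\gamma)\lambda^{k-1}$ |

In each row, the second entry is $\gamma$ times the first. Given the plan, $T$ and $Z$, the pair (hint, $X^{(\tau)}$) has law $\pi(z)R^{T+Z}(z,x)$. So for a hinted server, the mode is independent of this pair. For a server without a hint, the mode is independent of $X^{(\tau)}$ because $Z$ is. This proves (1).

The direct mode has probability $(1-\delta)N(\eta-\delta)/(N\eta-M\delta)$ and expected cost $1/(1-\eta)$. The PIR mode costs less than $N/M$. Since $N-M/(1-\eta)=(1-N\eta)/(1-\eta)$, the cost is at most $(N-G_B(\eta))/M$. ∎

## IV. Sequential Case: The Refresh Chain

A private request also causes overhead at later times, because the user tends to repeat it. Throughout this section the requests form the refresh chain. We begin with the limit of the approach in [1].

**Proposition 1.** *Suppose that a scheme runs, at each time $t$, PIR over a set $U^{(t)}\ni X^{(t)}$ that every server sees. Then for every private time $\tau$ and every $k\ge0$,*
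$$\alpha^{(\tau+k)}-1\ge(1-\delta)^k\,(C(N,K)-1).$$

*Proof.* Let $U=U^{(\tau+k)}$, and condition on the queries to server 1 before time $\tau$. Then $X^{(\tau)}$ has full support, and it is independent of $U$ by (1). Conditioning further on $X^{(\tau)}=x$ gives $\mathbb P\{x\in U\}\ge P^k(x,x)$. Hence $\mathbb E|U|\ge1+(1-\delta)^k(K-1)$. By concavity, $C(N,u)-1\ge\frac{u-1}{K-1}(C(N,K)-1)$ for $1\le u\le K$, and the claim follows. ∎

**Theorem 2.** *(a) Let $N\ge3$, and let the private times be $t_1<t_2<\cdots$. There is a scheme, needing no advance notice of these times, that has no overhead before $t_1$ and satisfies*
$$\alpha^{(t_j+k)}-1\le C(N-1,K)\,\rho_j\,(1-\delta)^k$$
*from $t_j$ until the next private time. Here $\rho_1=\delta$ if $t_1\ge1$, $\rho_1=1$ if $t_1=0$, and*
$$\rho_j\le(1-\delta)^{m-1}\rho_{j-1}+\frac{\delta}{1-(1-\delta)^m},\qquad m=t_j-t_{j-1}.$$

*(b) Let $N=2$, let $\delta$ be sufficiently small, and let $\mathcal P=\{\tau\}$ with $\tau\ge1/\delta$ known in advance. Some scheme has total overhead at most $\sqrt{2/\delta}+O(\delta^{-1/4})$, uniformly in $K$ and $\tau$.*

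**Theorem 3.** *For every schedule, private time $\tau\ge1$ and $k\ge0$, every scheme satisfies*
$$\alpha^{(\tau+k)}-1\ge\kappa\,(1-\delta)^k-O(1/\log K),$$
*where the implied constant depends only on $N$ and $\delta$, and*
$$\kappa=\frac{\sqrt{2\delta}}{1+\sqrt{2\delta}}\ \text{ if }N=2,\qquad \kappa=\frac{N-1}{N-2}\,\delta\ \text{ if }N\ge3\text{ and }\delta\le\frac1{2N^2}.$$

Theorem 3 is proved in Appendix B. Summing it over finitely many $k$, letting $K\to\infty$, and then letting the number of terms grow gives the lower bounds below. The upper bounds come from Theorem 2.

**Corollary 1.** *Let $\mathcal P=\{\tau\}$, and let $\Omega_K$ be the infimum of $\sum_{t\ge0}(\alpha^{(t)}-1)$ over all schemes for this schedule.*

*(a) If $N\ge3$, $\delta\le1/(2N^2)$ and $\tau\ge1$, then $\lim_{K\to\infty}\Omega_K=(N-1)/(N-2)$. In this limit, one scheme is optimal at all times simultaneously.*

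*(b) If $N=2$, $\delta$ is sufficiently small and $\tau\ge1/\delta$, then*
$$\sqrt{2/\delta}-2\le\liminf_{K\to\infty}\Omega_K\le\limsup_{K\to\infty}\Omega_K\le\sqrt{2/\delta}+O(\delta^{-1/4}).$$

We now prove the two parts of Theorem 2.

### A. Three or more servers

Count time $0$ as a move. Server 1 is always asked for the destination of the latest move made at a non-private time, or for nothing if there is no such move. The other servers run PIR whenever an *alarm* is on. The alarm starts off and changes as follows.

- A move at a non-private time turns it off.
- A move at a private time turns it on.
- If it was off at $t_{j-1}$ and no move occurs in $(t_{j-1},t_j]$, it is turned on at $t_j$ with probability $\delta_m=\delta/(1-(1-\delta)^m)$.

When the alarm is off, the latest move was non-private, so server 1 supplies the desired message. The scheme is therefore correct.

At a non-private time, each server's query is generated from its own history, $Z^{(t)}$, the destination of the move if there is one, and a PIR query of fixed law. The last three are independent of the past, so (1) holds. At a private time, server 1 receives a repeated query.

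It remains to check the alarm at $t_j$, given the history of a server $i\ge2$. For $j=1$ the alarm equals $Z^{(t_1)}$, which is independent of $X^{(t_1)}$. For $j\ge2$ the history determines which of three cases holds.

1. *The alarm is on at $t_j-1$.* Then it stays on.
2. *It was on at $t_{j-1}$ and has since turned off.* Then a move occurred in between, so $X^{(t_j)}$ is uniform and independent of the earlier private requests, whatever the value of $Z^{(t_j)}$. Given all private requests, the alarm turns on with probability $\delta$.
3. *It was off at $t_{j-1}$.* Then the moves in $(t_{j-1},t_j]$ are independent of the history and the earlier private requests. If there is such a move, $X^{(t_j)}$ is a fresh uniform value, and independently $Z^{(t_j)}=1$ with probability $\delta_m$. If there is none, the alarm again turns on with probability $\delta_m$.

So (1) holds. Let $\rho_j$ be the probability that the alarm is on at $t_j$. The three cases give the stated recursion, since $\delta\le\delta_m$. An alarm survives $k$ non-private steps with probability $(1-\delta)^k$, which proves part (a). ∎

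### B. Two servers

The decoy scheme runs PIR at all earlier times, which is too costly here. We create the doubt it needs by freezing a server shortly before $\tau$. Put $\beta=\sqrt{\delta/2}$. A server *follows* if it is asked directly for the current request, and is *idle* if it is asked for nothing.

*Preparation.* The times before $\tau$ form three consecutive phases.

- **Phase 0.** Server 1 follows and server 2 is idle.
- **Phase 1** has $\lceil\delta^{-3/4}\rceil$ steps. With probability $\beta$ both servers follow (the *twin* case). Otherwise one uniformly chosen server follows and the other is idle (the *solo* case).
- **Phase 2** has $\ell=\lceil\beta/\delta\rceil$ steps. The followers of Phase 1 are *frozen*: they keep receiving their last query. From the first move of this phase, if any, one server follows. It is the unfrozen server in the solo case, and a uniformly chosen server in the twin case.

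In the solo case we add *false starts*. At each step of Phase 2 before its first move, a server that is still idle is given an independent uniform index with probability $\delta^{5/4}$. It is then asked for that message until the first move. In Phase 2, a query carries a flag exactly when its index is newly assigned, by a false start or by a move.

Let $q=(1-\delta)^\ell=1-\beta+O(\delta)$. At any time in Phases 1 and 2, the expected number of non-idle servers is at most
$$1+\beta+(1-q)+\ell\delta^{5/4}=1+\sqrt{2\delta}+O(\delta^{3/4}). \tag{2}$$
So the preparation has total overhead $O(\delta^{-1/4})$.

*Retrieval at time $\tau$.* Let $E$ be the event that $Z^{(\tau)}=1$, or that the twin case holds and Phase 2 has no move. For the history $\mathcal H_i$ of server $i$, put
$$\nu_i(x)=\mathbb P\{E\mid\mathcal H_i,X^{(\tau)}=x\}.$$
Let $\underline\nu_i$ and $\overline\nu_i$ be its minimum and maximum over $x$, and write $\nu_i=\nu_i(X^{(\tau)})$.

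A query may have a *direct part*, which repeats the server's last index if it had one. It may also have a *masked part*, which asks for the XOR of a uniformly random subset of the messages.

- On $E$, both servers get masked parts, with subsets that differ exactly in $X^{(\tau)}$, as in [2]. The direct part of server $i$ is dropped with probability $\underline\nu_i/\nu_i$.
- Off $E$, the direct parts are kept, and one of them is the desired message. Server $i$ also gets a dummy masked part with probability $(\overline\nu_i-\nu_i)/(1-\nu_i)$.

Given $\mathcal H_i$ and $X^{(\tau)}$, the three forms "masked only", "both" and "direct only" have probabilities $\underline\nu_i$, $\overline\nu_i-\underline\nu_i$ and $1-\overline\nu_i$. These do not depend on $X^{(\tau)}$, so (1) holds. Beyond (2), a non-idle server costs $\overline\nu_i-\underline\nu_i$, and an idle server costs $\overline\nu_i$. We bound this extra cost for each type of history.

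1. *Frozen throughout Phase 2.* The alternatives "no move in Phase 2" and "some move in Phase 2" have weights proportional to $(1+\beta)q$ and $1-q$. Given no move in Phase 2 or at $\tau$, the history determines $X^{(\tau)}$, and $E$ has probability $2\beta/(1+\beta)=2\beta+O(\delta)$. Given such a move, $X^{(\tau)}$ is uniform and independent of $E$, and $E$ has probability
$$\frac{\delta(1+\beta q)}{\delta(1+\beta q)+(1-\delta)(1-q)}=2\beta+O(\delta).$$
Each $\nu_i(x)$ is an average of these two numbers, so $\overline\nu_i-\underline\nu_i=O(\delta)$.
2. *Idle throughout Phases 1 and 2.* This is the solo case, so $\mathbb P\{E,X^{(\tau)}=x\mid\mathcal H_i\}=\delta/K$. An unseen move in Phase 1 has conditional probability at least $\delta^{1/4}/2$ and makes $X^{(\tau)}$ uniform. Hence $\overline\nu_i\le2\delta^{3/4}$.
3. *Idle in Phase 1, with exactly one flag in Phase 2.* The flag is a false start with conditional probability $\Theta(\delta^{1/4})$, independently of the moves in Phase 1. A false start together with a move in Phase 1 makes $X^{(\tau)}$ uniform. As in type 2, this gives $\overline\nu_i=O(\sqrt\delta)$. This type has probability $O(\sqrt\delta)$.
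4. *Any other history.* This requires a move in Phase 2, together with the twin case or an earlier flag. It has probability $O(\delta)$.

Therefore $\alpha^{(\tau)}-1\le\sqrt{2\delta}+O(\delta^{3/4})$.

*After time $\tau$.* Repeat the same query forms, with fresh subsets, until the next move. From then on, let server 1 follow and leave server 2 idle. This reveals nothing further about $X^{(\tau)}$, and the overhead at time $\tau+k$ is $(1-\delta)^k(\alpha^{(\tau)}-1)$. Summing over $k$ proves part (b). ∎

## V. Application to Location Privacy

A lazy chain describes a user who stays in one place for about $1/\delta$ queries. Suppose that she has three providers, moves uniformly among many places with $\delta=0.01$, and makes one query private after a non-private period. By Proposition 1, any concatenation scheme downloads at least about 50 extra messages on average. The scheme of Section IV-A downloads fewer than 2, and Corollary 1 shows that 2 is optimal as $K\to\infty$.

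Requirement (1) forbids new leakage but does not erase old knowledge. The tracking provider can guess the private location from the previous one. So can every provider in the scheme of [1], once it has returned to direct downloads. The saving comes from withholding this knowledge from the other providers, and it relies on the providers not sharing their histories.

## VI. Conclusion

In intermittent PIR, the PIR capacity does not limit the rate at a private time that follows non-private ones. For lazy chains with widely spread moves we found the limit that replaces it. For the refresh chain with small $\delta$ and many messages, we found the total overhead of one private request. We have not determined the optimum for fixed $K$, for closely spaced private times, or for two servers without advance notice.

## Appendix A: Proof of Theorem 1(b)

We split each answer into a part about a few messages and a remainder. We then bound the saving by a sum of scores, one for each server, and use privacy to bound each expected score.

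Steps 1 and 2 are stated for any time $t\ge\tau$, for reuse in Appendix B. Write $X=X^{(t)}$ and $Z=Z^{(\tau)}$. We may assume that $\alpha^{(t)}\le2$ and that
$$n=\Big\lfloor\frac{\log(1/r)}{4\log(2N+1)}\Big\rfloor\ge1.$$
Below, $o(1)$ means $O(1/n)$, with constants depending only on $N$ and $\delta$.

**Step 1: splitting the answers.** For a fixed query to server $i$ at time $t$, with answer $A_i$, put
$$h_i=H(A_i)/L,\qquad g_i(J)=I(A_i;W_J)/L\quad(J\subseteq[K]).$$
We view these as functions of the random query. Put $G=N-M\sum_ih_i$. Then $\alpha^{(t)}\ge(N-\mathbb EG)/M$, so we need an upper bound on $\mathbb EG$.

Fix the queries and the value of $X$, and let $X\notin J$. As in the converse of [3], decodability gives
$$\sum_jH(A_j|W_J)\ge H(W_X,A_1,\dots,A_N|W_J)\ge L+H(A_i|W_J,W_X).$$
That is,
$$\sum_j\big(h_j-g_j(J)\big)\ge1+h_i-g_i(J\cup\{X\})\qquad\text{for every } i. \tag{3}$$

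Let $a_i(s)=\max_{|J|\le s}g_i(J)$. The sum $\sum_i\mathbb Ea_i(s)$ is nondecreasing in $s$ and lies in $[0,2]$. By the pigeonhole principle, there is $s=(2N+1)^j\le r^{-1/4}$, with $0\le j<n$, such that
$$e:=\sum_i\big(a_i((2N+1)s)-a_i(s)\big)\quad\text{satisfies}\quad\mathbb Ee\le2/n.$$
Fix this $s$. Let $J_i$ be a set attaining $a_i:=a_i(s)$, chosen as a function of the query to server $i$. Put
$$u_i=h_i-a_i,\qquad\omega_i=1-Mu_i,\qquad w_i=\omega_i^+\in[0,1].$$
By the definition of $e$,
$$g_i(J)\le a_i+e\qquad\text{whenever }|J|\le(2N+1)s. \tag{4}$$

**Step 2: likely requests.** Let $\mathcal H_i$ be the queries to server $i$ before time $\tau$. By (1) and the chain rule, $Q_i^{(t)}$ and $X^{(\tau)}$ are independent given $\mathcal H_i$. Define
$$B_i=\big\{x:\mathbb P\{X^{(\tau)}=x\mid\mathcal H_i\}\ge\sqrt r\big\},\qquad\chi_i=\mathbf 1\{X^{(\tau)}\in B_i\}.$$
Then $|B_i|\le r^{-1/2}$, and $\mathbb P\{X^{(\tau)}\in J_i\setminus B_i\}\le s\sqrt r\le r^{1/4}$. By causality, $Z$ is independent of $\mathcal H_i$, and a move at time $\tau$ lands in $B_i$ with conditional probability at most $\sqrt r$. So
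$$\delta_i:=\mathbb P\{Z=1,\chi_i=0\mid\mathcal H_i\}\in[\delta(1-\sqrt r),\,\delta].$$
Call an outcome *bad* if, for some $i$, either $X^{(\tau)}\in J_i\setminus B_i$ or $Z=\chi_i=1$. Bad outcomes have probability $o(1)$.

Consider an outcome that is not bad and has $X=X^{(\tau)}$. Take $J=\bigcup_jJ_j\setminus\{X\}$. If $\chi_j=0$, then $J_j\subseteq J$ and $g_j(J)\ge a_j$. With $b=\sum_ja_j\chi_j$, inequalities (3) and (4) give
$$\sum_ju_j+b\ge1+u_i-e\qquad\text{for every } i. \tag{5}$$
Put $\Gamma=N-M(\sum_ju_j+b)-Ne$, so that
$$G=\Gamma-M\sum_ja_j(1-\chi_j)+Ne. \tag{6}$$
Inequality (5) gives $\Gamma\le\omega_i$ for every $i$, and its sum over $i$ gives $\Gamma\le b$. Hence
$$\Gamma\le\frac1N\sum_jw_j,\qquad\Gamma\le\sum_j\min\{a_j,w_j\}\chi_j. \tag{7}$$
For the second bound, note that its right side either equals $b$ or contains a term equal to some $w_j$.

If also $Z=1$, then $b=0$, so $\Gamma\le0$ and $\Gamma+Ne=\sum_j\omega_j$. If some $\omega_j$ is positive, at most $M$ of them are negative, and each is at least $\Gamma$. Thus $\sum_j\omega_j\ge\sum_jw_j+M\Gamma$, which gives $(M-1)\Gamma+\sum_jw_j\le Ne$. The last inequality is immediate if no $\omega_j$ is positive. Put $\Lambda=1/(M-1)$ if $N\ge3$, and $\Lambda=1/\delta$ if $N=2$. In both cases,
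$$\Gamma\le\Lambda\Big(Ne-\sum_jw_j\Big)\qquad\text{if }Z=1. \tag{8}$$

**Step 3: scores.** Now let $t=\tau$. Put $c=G^\star/(N(1-\delta))$ and $\theta=1-Nc$. Both are nonnegative because $0\le G^\star\le1-\delta$. Define
$$\phi_i=\begin{cases}cw_i+\theta\min\{a_i,w_i\},&\chi_i=1,\\ cw_i-Ma_i,&\chi_i=0,\ Z=0,\\ -\Lambda w_i-Ma_i,&\chi_i=0,\ Z=1.\end{cases}$$
If the outcome is not bad, then $G\le\sum_i\phi_i+O(e)$. For $Z=1$ this follows from (6) and (8). For $Z=0$ it follows from (6) and the two bounds in (7), taken with weights $1-\theta$ and $\theta$. On bad outcomes, $G\le N-M\sum_ia_i\le\sum_i\phi_i+N(1+\Lambda)$. Therefore
$$\mathbb EG\le\sum_i\mathbb E\phi_i+o(1). \tag{9}$$

Fix $i$ and condition on $\mathcal H_i$. Put
$$\eta=\mathbb P\{\chi_i=0\}\ge\delta_i,\qquad\bar w=\mathbb Ew_i,\qquad f=\big((1-\eta)\theta-\eta M\big)^+.$$
By privacy, $(a_i,w_i)$ is independent of $\chi_i$. Since $(1-\eta)\theta\min\{a_i,w_i\}-\eta Ma_i\le fw_i$, we get
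$$\mathbb E\phi_i\le(c+f)\bar w-(c+\Lambda)\,\mathbb E[w_i;\chi_i=0,Z=1].$$
The last expectation is at least $(\delta_i-\eta(1-\bar w))^+$, because $\mathbb E[1-w_i;\chi_i=0]=\eta(1-\bar w)$. The resulting bound is largest at $\bar w=1-\delta_i/\eta$ or at $\bar w=1$. Thus
$$\mathbb E\phi_i\le\max\big\{(1-\delta_i/\eta)(c+f),\ \ c+f-(c+\Lambda)\delta_i\big\}.$$
This expression is Lipschitz on $\delta/2\le\delta_i\le\eta\le1$. At a cost of $o(1)$, we may therefore assume that $\delta_i=\delta\le\eta$. We claim that both terms are then at most $(1-\delta)c$.

For the first term this is clear if $f=0$. Otherwise, substituting $\theta=1-Nc$ turns the claim into
$$(\eta-\delta)(1-N\eta)\le c(1-\eta)(N\eta-M\delta).$$
For $\eta>1/N$ the left side is nonpositive. For $\eta\le1/N$ the inequality says that $G_B(\eta)\le G^\star$.

For the second term it suffices that $(1-\delta)\theta\le\delta(M+\Lambda)$. For $N\ge3$ this says that $G_A\le G^\star$. For $N=2$ it holds because $\delta\Lambda=1$.

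By (9), $\mathbb EG\le N(1-\delta)c+o(1)=G^\star+o(1)$. ∎

## Appendix B: Proof of Theorem 3

Use Steps 1 and 2 of Appendix A with $t=\tau+k$ and $r=1/K$, and put $p=(1-\delta)^k$. Let $T_0$ be the event that a move occurs in $(\tau,t]$. It has probability $1-p$ and is independent of everything up to time $\tau$. We also call an outcome bad if $T_0$ holds and $X\in B_i$ for some $i$. This adds probability at most $N\sqrt r$. Set
$$\theta=\frac{\sqrt{2\delta}}{1+\sqrt{2\delta}}\ \ (N=2),\qquad\theta=\frac{\delta(M+\Lambda)}{1-\delta}\ \ (N\ge3),\qquad c=\frac{1-\theta}N.$$

**Step 1: two more inequalities.** Let $x_i$ maximize $g_i(\{x\})$ over $x\in B_i$, and call the maximum $\hat a_i$. If $B_i$ is empty, put $\hat a_i=0$ and omit $x_i$. Let $m_i=\min\{\hat a_i,w_i\}\le a_i$. Applying (3) and (4) with $J=\{x_1,\dots,x_N\}\setminus\{X\}$ gives
$$G\le w_i-M\sum_{j:X\notin B_j}m_j+Me\qquad\text{for every } i. \tag{10}$$

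Summing (3) over $i$ with $J=\emptyset$ gives $G\le\sum_ig_i(\{X\})$. Consider an outcome outside $T_0$ that is not bad. If $\chi_i=1$, then $g_i(\{X\})\le\hat a_i$. If $\chi_i=0$, then $X\notin J_i$, and the independence of the messages gives $g_i(\{X\})\le g_i(J_i\cup\{X\})-g_i(J_i)\le e$. Combining this with (10), as in (7), yields
$$G\le\sum_jm_j\chi_j+Ne. \tag{11}$$

**Step 2: scores.** For server $i$, define
$$\phi_i=\begin{cases}w_i/N-Mm_i&\text{on }T_0,\\ cw_i+\theta m_i&\text{on }T_1=T_0^c\cap\{\chi_i=1\},\\ cw_i-(1-\theta)Mm_i&\text{on }T_2=T_0^c\cap\{\chi_i=0,Z=0\},\\ -\Lambda w_i-Mm_i&\text{on }T_3=T_0^c\cap\{\chi_i=0,Z=1\}.\end{cases}$$
Then (9) holds again. On $T_0$, average (10) over $i$. Outside $T_0$ with $Z=0$, combine that average with (11), using weights $1-\theta$ and $\theta$. Outside $T_0$ with $Z=1$, use (6) and (8). Bad outcomes are handled as before.

Condition on $\mathcal H_i$, drop the index from $m_i$, $w_i$ and $\chi_i$, and put $v=1-w$ and $\eta=\mathbb P\{\chi=0\}$. The events $T_1,T_2,T_3$ have probabilities $p(1-\eta)$, $p(\eta-\delta_i)$ and $p\delta_i$. Since $c\le1/N$,
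$$\mathbb E\phi_i\le\frac{1-p}N+p(1-\delta_i)c-\Delta_1-\Delta_2,$$
where
$$\Delta_1=c\,\mathbb E[v;\chi=1]+\Lambda\,\mathbb E[w;T_3],$$
$$\Delta_2=M\,\mathbb E[m;\chi=0]-\theta M\,\mathbb E[m;T_2]-\theta\,\mathbb E[m;T_1].$$

By privacy, $(v,m)$ is independent of $\chi$. With $\mu=\min\{c(1-\eta)/\eta,\Lambda\}$, this gives
$$\Delta_1\ge c(1-\eta)\mathbb Ev+\Lambda(p\delta_i-\eta\mathbb Ev)^+\ge p\delta_i\mu.$$
Put $y=\min\{1,\mathbb Em/p\}$. Then
$$\mathbb E[m;T_1]\le p(1-\eta)y,\qquad\mathbb E[m;T_2]\le\min\{\eta\mathbb Em,\ p(\eta-\delta_i)\}.$$
The function $z\mapsto z-\theta\min\{z,p(\eta-\delta_i)\}$ is increasing, and $\mathbb E[m;\chi=0]=\eta\mathbb Em\ge p\eta y$. As in Appendix A, we may assume $\delta_i=\delta\le\eta$ in the resulting bound at a cost of $o(1)$. We obtain $\Delta_1+\Delta_2\ge p\Psi-o(1)$, where
$$\Psi=\delta\mu+M\eta y-\theta M\min\{\eta y,\eta-\delta\}-\theta(1-\eta)y.$$

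**Step 3: $\Psi\ge0$.** Let $N=2$. Then $\mu=c(1-\eta)/\eta$, because $\eta\ge\delta$ and $\Lambda=1/\delta$. Using $y\le1$ and $\delta/(2\eta)+\eta\ge\sqrt{2\delta}$, we get
$$\Psi\ge y(1-\eta)\Big[(1-\theta)\Big(\frac{\delta}{2\eta}+\eta\Big)-\theta\Big]\ge0.$$

Let $N\ge3$ and $\delta\le1/(2N^2)$. Then $\theta\le1.2\,\delta N\le0.6/N\le0.2$. If $(1-\theta)M\eta\ge\theta$, then $\Psi\ge y[(1-\theta)M\eta-\theta]\ge0$.

Otherwise $M\eta<\theta/(1-\theta)\le1/4$. Then $c(1-\eta)/\eta\ge2.8M/N>\Lambda$, so $\mu=\Lambda$. Since $\theta(1-\eta)\le\delta(M+\Lambda)$,
$$\Psi\ge\delta\Lambda(1-y)+M(\eta-\delta)y-\theta M\min\{\eta y,\eta-\delta\}.$$
This is nonnegative if $y\ge\theta$. If $y<\theta$, it is at least
$$\delta\Lambda(1-\theta)-\frac{\theta^3}{1-\theta}\ge\frac{0.8\,\delta}N-\frac{0.54\,\delta}N>0.$$

It follows from (9) that $\mathbb EG\le1-p+p(1-\delta)(1-\theta)+o(1)$. Therefore
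$$\alpha^{(t)}-1\ge\frac{1-\mathbb EG}M\ge p\,\frac{\delta+(1-\delta)\theta}M-o(1).$$
The last fraction is at least $\theta=\kappa$ for $N=2$, and it equals $\delta M/(M-1)=\kappa$ for $N\ge3$. ∎
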